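# A PIGEONHOLE PROOF OF CONVERGENCE FOR COORDINATE DESCENT WITH ANGLE PROBABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu, Shen and Shao proved that randomized coordinate descent with angle probability converges linearly in expectation to the least squares solution when the matrix has full column rank. We give a short proof of their theorem with the same constants, which are defined for matrices with $n\ge2$ columns. It rests on one observation: the best column is also the most likely one. No moment inequality is needed. Their bound for the extended method, started in the row space, follows for $n\ge3$. For $n=2$ we show that this second bound is false as stated and prove a corrected one.

**Keywords** Linear systems, randomized coordinate descent, angle probability, greedy selection, pigeonhole principle.

**MSC(2010)** 65F10, 65K05, 68W20.

## 1. Introduction

Let a linear system

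$$Ax=b,\qquad 0\ne A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$

be given, consistent or not. We seek $x_\star=A^\dagger b$. This is the least squares solution $x_{\rm LS}$ if $A$ has full column rank, and the least norm solution $x_{\rm LN}$ if $A$ has full row rank.

Following the randomized Kaczmarz method of Strohmer and Vershynin [12], Leventhal and Lewis [7] analysed the randomized coordinate descent (RCD) method, which samples columns by their squared norms. Ma, Needell and Ramdas [8] introduced the randomized extended coordinate descent (RECD) method to reach $x_{\rm LN}$, and Du [4] recast it and sharpened its analysis. Bai and Wu [2] and Niu and Zheng [9] made the choice of column depend on the residual.

Yu, Shen and Shao [13] sample each column in proportion to the decrease in squared error that it would produce, which they express through the squared sine of an angle. The resulting methods are called RCDA and RECDA. Write $A_{(j)}$ for the $j$th column of $A$ and $\sigma$ for its smallest nonzero singular value. For $n\ge2$ their constants are

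$$\gamma=\|A\|_F^2-\min_j\|A_{(j)}\|_2^2,\qquad \alpha=1-\frac{\sigma^2}{\|A\|_F^2},\qquad \beta=1-\frac{\sigma^2}{(n-1)\gamma},\qquad \delta=1-\frac{\sigma^2}{n\|A\|_F^2}. \tag{1.2}$$

Their main theorem [13, Theorem 3.1] concerns matrices of full column rank. It says that RCDA multiplies the expected squared error in the energy norm by at most $\delta$ in the first step, and by at most $\beta$ in each later step. The proof evaluates the expected decrease and estimates it by Chebyshev's sum inequality, Radon's inequality and a further bound on a sum of products.

Closely related rules have shorter analyses. Gower, Molitor, Moorman and Needell [5] treat this proportional rule for sketch-and-project methods on consistent systems, coordinate descent included, by means of a variance identity. Steinerberger [11] handles Kaczmarz sampling by any positive power of the residual with Hölder's inequality. Coleman [3] treats positive definite systems with Chebyshev's inequality, and with the Cauchy–Schwarz inequality for the second power. Each of these arguments writes the expected decrease as a ratio of moments and compares it with the decrease under uniform sampling. Adapted to RCDA, this is the shortest earlier route we know to the theorem of [13] (see Remark 3.2).

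In this work we remove both the moment computation and the comparison. After the first step at most $n-1$ columns can be drawn. The best of them is the most likely, so it has probability at least $1/(n-1)$. It removes at least the fraction $\sigma^2/\gamma$ of the squared error, and the other columns do no harm. The product of these two numbers is exactly $1-\beta$.

The estimate for the best column is the familiar one for greedy selection. See Bai and Wu [1], Nutini et al. [10] and, in the Kaczmarz form closest to ours, Jiang, Wu and Jiang [6, (3.15)]. The fact that the column just used drops out also appears in [5, 13]. Our contribution is the reduction of the randomized theorem to this greedy estimate, which we have not seen in earlier work.

Section 2 fixes the notation and recalls the RCD and RECD steps. Section 3 proves the main theorem. Section 4 deduces the RECDA bound of [13, Theorem 4.1] for $n\ge3$, and a corrected bound for $n=2$. Section 5 gives two examples, one of which shows that the correction is necessary, and Section 6 concludes.

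## 2. The RCD and RECD methods

We write $A^{(i)}$ for the $i$th row of $A$, $e_j$ for the $j$th coordinate vector, and $r_k=b-Ax_k$ for the residual. We put $\|w\|_{A^TA}=\|Aw\|_2$, which is a norm when $A$ has rank $n$. The symbol $\mathbb E_k$ denotes expectation conditional on the first $k$ iterations, so $\mathbb E_0=\mathbb E$.

We assume $n\ge2$ throughout. (For $n=1$ the first coordinate step is exact and $\beta$ is undefined.) Then $\gamma\ge\|A\|_F^2/2>0$, and $\alpha$, $\delta$ and

$$\rho=\max\{\alpha,\beta\}$$

all lie in $[0,1)$. If $n\ge3$, then $(n-1)\gamma\ge\|A\|_F^2$, so $\rho=\beta$. If $n=2$, then $\gamma\le\|A\|_F^2$, so $\rho=\alpha$.

Recall that $x_\star\in\operatorname{range}(A^T)$ and $A^TAx_\star=A^Tb$. We also use

$$\|A^Tu\|_2\ge\sigma\|u\|_2\quad(u\in\operatorname{range}(A)),\qquad \|Av\|_2\ge\sigma\|v\|_2\quad(v\in\operatorname{range}(A^T)). \tag{2.1}$$

Indeed, $u$ is a combination of orthonormal left singular vectors with singular values $\sigma_t\ge\sigma$. If its coefficients are $c_t$, then $\|A^Tu\|_2^2=\sum_t\sigma_t^2c_t^2\ge\sigma^2\|u\|_2^2$. The second inequality is the first one for $A^T$.

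The RCD method [7] draws $j_k=j$ with probability $\|A_{(j)}\|_2^2/\|A\|_F^2$ and sets

$$x_{k+1}=x_k+\frac{A_{(j_k)}^Tr_k}{\|A_{(j_k)}\|_2^2}\,e_{j_k}. \tag{2.2}$$

The RECD method, in the form given by Du [4], also keeps a vector $z_k$. After (2.2) it draws $i_k=i$ with probability $\|A^{(i)}\|_2^2/\|A\|_F^2$, independently of all earlier draws, and sets

$$z_{k+1}=z_k+\frac{A^{(i_k)}(x_{k+1}-z_k)}{\|A^{(i_k)}\|_2^2}\,\bigl(A^{(i_k)}\bigr)^T. \tag{2.3}$$

## 3. The RCDA method

At iteration $k$, define the *gain* of column $j$ by

$$s_j=\frac{(A_{(j)}^Tr_k)^2}{\|A_{(j)}\|_2^2},$$

with $s_j=0$ for a zero column. The angle probability of [13, (3.6)] is proportional to the gain.

> **Algorithm 1** The RCDA method [13]
>
> **Input:** $A$, $b$ and $x_0\in\mathbb R^n$. For $k=0,1,\dots$:
>
> 1. Draw $j_k=j$ with probability $p_j=s_j/(s_1+\dots+s_n)$.
> 2. Compute $x_{k+1}$ by (2.2).
>
> If all gains vanish, set $x_{k+1}=x_k$ instead.

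Put $u_k=A(x_\star-x_k)$, so that $\|u_k\|_2=\|x_k-x_\star\|_{A^TA}$. The normal equations give $A^Tr_k=A^Tu_k$, whether or not (1.1) is consistent. By (2.1), all gains therefore vanish exactly when $u_k=0$, and the iteration is stationary from then on. Otherwise (2.2) subtracts from $u_k$ its orthogonal projection onto $A_{(j_k)}$. Hence

$$\|u_{k+1}\|_2^2=\|u_k\|_2^2-s_{j_k},\qquad A_{(j_k)}^Tu_{k+1}=0. \tag{3.1}$$

The next result is [13, Theorem 3.1], with the rank assumption kept only for its last assertion. As in the proof given there, the bound for the later steps is conditional on the past and applies for $k\ge1$.

**Theorem 3.1.** *Let $A\neq0$ have $n\ge2$ columns, and let $b$ and $x_0$ be arbitrary. The RCDA iterates satisfy*

$$\mathbb E\|x_1-x_\star\|_{A^TA}^2\le\left(1-\frac{\sigma^2}{n\|A\|_F^2}\right)\|x_0-x_\star\|_{A^TA}^2 \tag{3.2}$$

*and, for $k\ge1$,*

$$\mathbb E_k\|x_{k+1}-x_\star\|_{A^TA}^2\le\left(1-\frac{\sigma^2}{(n-1)\gamma}\right)\|x_k-x_\star\|_{A^TA}^2. \tag{3.3}$$

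*If $A$ has rank $n$, then $x_\star=x_{\rm LS}$ and $\mathbb E\|x_k-x_{\rm LS}\|_2^2\to0$.*

**Proof.** Condition on the first $k$ iterations. We may assume $u_k\ne0$, since otherwise both sides of the bound are zero. Let $J$ be the set of columns with positive gain, and let $\ell$ be a column of largest gain.

Column $\ell$ is a most likely one among $|J|$ possible outcomes, so $p_\ell\ge1/|J|$. Since gains are nonnegative,

$$\mathbb E_k\,s_{j_k}\ge s_\ell/|J|. \tag{3.4}$$

Moreover, by (2.1),

$$\sigma^2\|u_k\|_2^2\le\|A^Tu_k\|_2^2=\sum_{j\in J}\|A_{(j)}\|_2^2\,s_j\le s_\ell\sum_{j\in J}\|A_{(j)}\|_2^2. \tag{3.5}$$

For $k=0$ we have $|J|\le n$, and the last sum is at most $\|A\|_F^2$. For $k\ge1$, (3.1) shows that $j_{k-1}\notin J$, so $|J|\le n-1$ and the last sum is at most $\gamma$. Substituting (3.4) and (3.5) into the first identity of (3.1) gives (3.2) and (3.3).

Taking full expectations yields

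$$\mathbb E\|u_{k+1}\|_2^2\le\rho^k\delta\,\|u_0\|_2^2,\qquad k\ge0. \tag{3.6}$$

If $A$ has rank $n$, then $\sigma\|x_k-x_\star\|_2\le\|u_k\|_2$ by (2.1), and the last assertion follows. $\square$

**Remark 3.1.** The formula for $p_j$ was used only to see that the column is drawn from $J$, and that a column of largest gain is drawn with conditional probability at least $1/|J|$. Theorem 3.1 holds, with the same proof, for every rule with these two properties. The probabilities of the other columns in $J$ are immaterial.

**Remark 3.2.** For comparison, the moment approach of [3, 5, 11] takes the following form for RCDA:

$$\mathbb E_k\,s_{j_k}=\frac{\sum_{j\in J}s_j^2}{\sum_{j\in J}s_j}\ \ge\ \frac1{|J|}\sum_{j\in J}s_j\ \ge\ \frac{\|A^Tu_k\|_2^2}{|J|\max_j\|A_{(j)}\|_2^2}. \tag{3.7}$$

It evaluates the expectation, applies the Cauchy–Schwarz inequality, and bounds the decrease for uniform sampling. One then uses (2.1), the bound on $|J|$, and the comparison $\max_j\|A_{(j)}\|_2^2\le\gamma$.

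This is also short, and without the last comparison it gives a better constant than that of [13]. For the theorem of [13], however, it proves more than is needed. The proof above keeps a single term of the expectation and reaches the stated constants directly, using only that a maximum is at least an average. Example 5.2 shows that it still applies when the first inequality of (3.7), read as a lower bound on the expected gain, fails.

## 4. The RECDA method

The extended method follows each RCDA step with a row step.

> **Algorithm 2** The RECDA method [13]
>
> **Input:** $A$, $b$, $x_0\in\mathbb R^n$ and $z_0\in\operatorname{range}(A^T)$. For $k=0,1,\dots$:
>
> 1. Compute $x_{k+1}$ by one iteration of Algorithm 1.
> 2. Independently draw $i_k=i$ with probability $\|A^{(i)}\|_2^2/\|A\|_F^2$.
> 3. Compute $z_{k+1}$ by (2.3).

The passage from the column iteration to the row iteration is due to Ma, Needell and Ramdas [8] and Du [4]. We include a condensed version of their argument.

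**Theorem 4.1.** *Let $A\ne0$ have $n\ge2$ columns, let $b$ and $x_0$ be arbitrary, and let $z_0\in\operatorname{range}(A^T)$. For $k\ge0$ the RECDA iterates satisfy*

$$\mathbb E\|z_{k+1}-x_\star\|_2^2\le\alpha^{k+1}\|z_0-x_\star\|_2^2+\frac{(k+1)\rho^k\delta}{\|A\|_F^2}\,\|x_0-x_\star\|_{A^TA}^2, \tag{4.1}$$

*where $\rho=\beta$ if $n\ge3$, $\rho=\alpha$ if $n=2$, and $\rho^0=1$. In particular, $\mathbb E\|z_k-x_\star\|_2^2\to0$.*

**Proof.** Put $v_k=z_k-x_\star$. Each step adds a multiple of a transposed row, so $v_k\in\operatorname{range}(A^T)$ for all $k$.

Let $q$ be the unit vector in the direction of $(A^{(i_k)})^T$. Step (2.3) replaces the component of $v_k$ along $q$ by that of $x_{k+1}-x_\star$ and changes nothing orthogonal to $q$. Thus

$$\|v_{k+1}\|_2^2=\|v_k\|_2^2-(q^Tv_k)^2+\bigl(q^T(x_{k+1}-x_\star)\bigr)^2.$$

For a fixed vector $w$, the mean of $(q^Tw)^2$ over $i_k$ is $\|Aw\|_2^2/\|A\|_F^2$. The index $i_k$ is independent of $(v_k,x_{k+1})$, and $\{x_k\}$ is an RCDA sequence. Hence (2.1) and (3.6) give

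$$\mathbb E\|v_{k+1}\|_2^2=\mathbb E\|v_k\|_2^2-\frac{\mathbb E\|Av_k\|_2^2}{\|A\|_F^2}+\frac{\mathbb E\|u_{k+1}\|_2^2}{\|A\|_F^2}\le\alpha\,\mathbb E\|v_k\|_2^2+\frac{\rho^k\delta}{\|A\|_F^2}\|u_0\|_2^2.$$

Iterating this inequality and using $\sum_{t=0}^k\alpha^t\rho^{k-t}\le(k+1)\rho^k$ proves (4.1). The right side of (4.1) tends to zero because $\alpha\le\rho<1$. $\square$

**Remark 4.1.** For $n\ge3$, (4.1) is exactly the bound of [13, Theorem 4.1], now without a rank assumption. That theorem has $\beta$ in place of $\rho$ for $n=2$ as well. Its proof ends with the sum $\sum_{t=0}^k\alpha^t\beta^{k-t}$, which need not be at most $(k+1)\beta^k$ when $\beta<\alpha$. Example 5.1 shows that the statement itself fails for $n=2$.

## 5. Examples

Both examples are exact computations.

**Example 5.1.** Take $A=I_2$, $b=0$, $x_0=(1,1)^T$ and $z_0=0$. Then $x_\star=0$, $\alpha=1/2$, $\beta=0$ and $\delta=3/4$.

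By symmetry, suppose that $j_0=1$. Then $x_1=e_2$, $j_1=2$ and $x_2=0$. Step (2.3) copies coordinate $i_k$ of $x_{k+1}$ into $z_k$. So $z_2=e_2$ if $(i_0,i_1)=(2,1)$, and $z_2=0$ otherwise. Therefore

$$\mathbb E\|z_2-x_\star\|_2^2=\tfrac14.$$

At $k=1$ the right side of (4.1) is $3/4$, but with $\beta$ in place of $\rho$ it would be $0$. The example also shows that (3.3) cannot be extended to $k=0$, since $\|u_1\|_2^2=1$ while $\beta=0$.

**Example 5.2.** Take $A=I_n$ with $n\ge3$, $b=0$ and $x_0=(1,\dots,1,\varepsilon)^T$, where $0<\varepsilon<1$. The initial gains are $1,\dots,1,\varepsilon^2$.

Draw column $1$ with probability $1/n$, and column $n$ otherwise. This rule has the two properties in Remark 3.1. Its expected gain is

$$\frac{1+(n-1)\varepsilon^2}{n}<\frac{n-1+\varepsilon^2}{n}=\frac1n\sum_js_j,$$

so the comparison with uniform sampling is false for it.

As $\varepsilon\to0$, the expected fraction of the squared error removed tends to $1/(n(n-1))$, while (3.2) guarantees $1/n^2$. For the class of rules in Remark 3.1, the decrease guaranteed by (3.2) is therefore sharp up to a factor of at most $n/(n-1)$.

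## 6. Conclusion

For $n\ge2$, the RCDA theorem of Yu, Shen and Shao follows from the greedy estimate and the pigeonhole principle. In its constant, $1/(n-1)$ bounds the probability of drawing the best column, and $\sigma^2/\gamma$ bounds the relative gain of that column. With $z_0$ in the row space, their RECDA bound follows for $n\ge3$. For $n=2$ it is false as stated, and it holds once $\beta$ is replaced by $\alpha$.

## References

[1] Z.-Z. Bai and W.-T. Wu, *On greedy randomized Kaczmarz method for solving large sparse linear systems*, SIAM Journal on Scientific Computing, 2018, 40(1), A592–A606.

[2] Z.-Z. Bai and W.-T. Wu, *On greedy randomized coordinate descent methods for solving large linear least-squares problems*, Numerical Linear Algebra with Applications, 2019, 26(4), e2237.

[3] E. Coleman, *Residual-weighted randomized Jacobi: Sharpened bounds via residual concentration and asynchronous extension*, arXiv:2606.01232, 2026.

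[4] K. Du, *Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms*, Numerical Linear Algebra with Applications, 2019, 26(3), e2233.

[5] R. M. Gower, D. Molitor, J. Moorman and D. Needell, *On adaptive sketch-and-project for solving linear systems*, SIAM Journal on Matrix Analysis and Applications, 2021, 42(2), 954–989; arXiv:1909.03604.

[6] Y. Jiang, G. Wu and L. Jiang, *A Kaczmarz method with simple random sampling for solving large linear systems*, arXiv:2011.14693, 2020.

[7] D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: Convergence rates and conditioning*, Mathematics of Operations Research, 2010, 35(3), 641–654.

[8] A. Ma, D. Needell and A. Ramdas, *Convergence properties of the randomized extended Gauss–Seidel and Kaczmarz methods*, SIAM Journal on Matrix Analysis and Applications, 2015, 36(4), 1590–1604.

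[9] Y.-Q. Niu and B. Zheng, *A new randomized Gauss–Seidel method for solving linear least-squares problems*, Applied Mathematics Letters, 2021, 116, 107057.

[10] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani, *Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph*, in Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence, 2016; arXiv:1612.07838.

[11] S. Steinerberger, *A weighted randomized Kaczmarz method for solving linear systems*, Mathematics of Computation, 2021, 90, 2815–2826; arXiv:2007.02910.

[12] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, Journal of Fourier Analysis and Applications, 2009, 15(2), 262–278.

[13] W. Yu, H. Shen and X. Shao, *A class of coordinate descent methods with angle probability for solving linear systems*, Journal of Applied Analysis and Computation, 2025, 15(5), 2935–2958.
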